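# Who Is Being Watched? A Short Proof of the Folk Theorem for LLMs with Public Aggregates

Claude

*Autonomous unpublished manuscript*

## Abstract

When a few large language models (LLMs) instruct large populations of interacting clients, the models play a game among themselves in which aggregate behavior is visible but its authors are not. Shaki, Hartman, Kraus, and Aumann proved a folk theorem for this game, treating the aggregate action frequencies as public: for patient LLMs, every feasible and strictly individually rational payoff vector is approximated by an $\epsilon$-equilibrium. We give a short, elementary proof under the same monitoring assumption. One LLM at a time is watched, the others occasionally move their clients off its prescribed actions, and the watch passes on whenever the aggregate differs from the plan. A compliant LLM is never punished, and one pigeonhole argument replaces the statistical analysis. The proof also covers weakly individually rational payoffs.

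## 1 Introduction

The classical Nash folk theorem has a very short proof. The players follow an agreed sequence of actions, and the first to leave it is held to its minmax payoff forever. This argument requires everyone to know who left the sequence.

That knowledge is missing in the model of AI-guided populations of Shaki et al. (2026). There, a few guidance providers, called LLMs, instruct a continuum of clients who are matched at random to play a base game. The LLMs see how many clients took each action, but not whose clients they were. Different LLMs can therefore produce exactly the same visible deviation.

Shaki et al. show that a folk theorem holds nonetheless. Their strategies review one LLM at a time over long blocks. The reviewed LLM makes random test moves, one rule clears it, and a second rule punishes it when discrepancies are too frequent. The second rule can punish an innocent LLM, so the test rate, tolerance, block length, and punishment length must be balanced against one another. The verification takes seven lemmas, a concentration inequality, and a case analysis over several kinds of blocks.

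We show that the deviator can instead be identified with certainty, after which the classical argument applies almost unchanged.

**Contributions.** The paper has one main contribution and two short complements.

- **A Short Proof.** With public aggregates, we prove the folk theorem for every finite base game, any number of LLMs, and any population shares (Theorem 1). As in the original, one strategy profile serves all sufficiently large discount factors. The proof has one tuning parameter and one lemma. It uses no review blocks, frequency test, or concentration inequality, and it needs only weak individual rationality.

- **Two Complements.** For strictly individually rational targets, punishments can be made finite, and the conclusions then hold after every history (Proposition 1). We also show by example that the publicity of the aggregate, which both proofs use, cannot be dropped in general (Claim 1).

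### 1.1 Related Work

We discuss the original proof first, and then the work on imperfect monitoring and on detecting deviations.

The model and the theorem are due to Shaki et al. (2026). We keep several of their ideas: a cycle that implements the target, a single LLM in focus, and rare private moves to extreme instructions, read against the known shares. Our reduction to extreme instructions uses the multilinearity behind their role-homogeneous reduction. We change two things. In their construction the LLM in focus is the only one that randomizes, and the randomization can clear it. In ours it is the only one that does *not* randomize, and the randomization can convict it. In addition, our focus moves after every discrepancy, which removes the need to measure frequencies.

Permanent minmax punishment is classical; see Sorin (1992). Under imperfect public monitoring, Fudenberg, Levine, and Maskin (1994) use mixed profiles to distinguish deviators, in games with finitely many actions and signals. Laclau and Tomala (2017) treat compact action sets and deterministic signals. They restrict attention to pure strategies, and their characterization requires joint rationality. Renault, Scarlatti, and Scarsini (2005) prove a folk theorem for minority games, where the public signal is also anonymous.

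Statistical review over blocks appears in Radner (1985) and, recently, in Capitaine et al. (2026). Alon et al. (2022) identify a deviator from a general randomized profile when each player's realized actions are observed. Random inspection is familiar from games with costly observation (Miyagawa, Miyahara, and Sekiguchi 2008). Our proof invokes no result from any of these works.

## 2 Model

We use the model of Shaki et al. (2026), in reduced form.

**Base Game and LLMs.** The base game has roles $i\in\{1,\dots,m\}$, finite action sets $A_i$, and utilities $u_i$ on $\mathcal A=\prod_i A_i$, extended multilinearly to mixed actions. The LLMs are $L=\{1,\dots,k\}$. LLM $j$ guides a commonly known fraction $p_i^j\ge 0$ of the role-$i$ clients, with $\sum_j p_i^j=1$.

**Meta-Actions.** A meta-action of LLM $j$ distributes instructions, possibly mixed, among its clients. Let $M_i^j\in\Delta(A_i)$ be the resulting distribution of actions among its role-$i$ clients. Payoffs and aggregates depend only on these distributions, so we identify the meta-action with $M^j=(M_1^j,\dots,M_m^j)$. A meta-action is *extreme* if every $M_i^j$ is a point mass, in which case we write it as an element of $\mathcal A$. The *aggregate* $H(\mathbf M)$ of a profile $\mathbf M=(M^1,\dots,M^k)$ is given by
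$$
H_i(\mathbf M)=\sum_{j\in L}p_i^jM_i^j\in\Delta(A_i).
$$

**LLM Utilities.** An LLM receives the total utility of its clients. Matching is independent across roles, so
$$
U_j(\mathbf M)=\sum_{i=1}^m p_i^j\,u_i\bigl(M_i^j,H_{-i}(\mathbf M)\bigr). \tag{1}
$$
This is Equation (1) of Shaki et al. after summing over instructions and over the opponents' LLMs.

**Repeated Interaction.** In periods $t=1,2,\dots$, the LLMs choose meta-actions simultaneously, using independent private randomization. After period $t$, the aggregate $H(\mathbf M_t)$ is publicly observed. The original proof uses the same monitoring, and we return to it in Section 4. Our strategies depend only on past aggregates, while a deviator may condition on everything that happened in earlier periods.

The utility of a strategy profile $\mathbf S$ is
$$
U_j^\delta(\mathbf S)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E\,U_j(\mathbf M_t).
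$$
The profile is an *$\epsilon$-equilibrium* if no LLM gains more than $\epsilon$ by changing its strategy unilaterally.

## 3 The Repeated Setting

This section states the theorem and constructs the equilibrium. The verification is in Appendix A.1.

**Definition 1 (Feasibility).** A vector $\mathbf r\in\mathbb R^L$ is *feasible* if it lies in the convex hull of the vectors $U(\mathbf M)=(U_j(\mathbf M))_{j\in L}$.

**Definition 2 (Individual rationality).** Let $\mathrm{IR}_j=\min_{\mathbf M^{-j}}\max_{M^j}U_j(M^j,\mathbf M^{-j})$. A vector $\mathbf r$ is *individually rational* if $r_j\ge \mathrm{IR}_j$ for all $j$, and *strictly* so if all these inequalities are strict.

The minimum is attained by compactness, and we call a minimizer a *minmax profile against $j$*. One may instead minimize over independent lotteries on meta-actions. The proofs are then the same, with the punishers redrawing in each period and punishment payoffs bounded in expectation.

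**Theorem 1 (Folk Theorem for LLMs).** *Suppose aggregates are public. Let $\mathbf r$ be feasible and individually rational, and let $\epsilon,\gamma>0$. There are a strategy profile $\mathbf S$ and a number $\bar\delta<1$ such that, for every discount factor $\delta\in(\bar\delta,1)$:*

1. *$\mathbf S$ is an $\epsilon$-equilibrium;*
2. *$|U_j^\delta(\mathbf S)-r_j|\le\gamma$ for all $j\in L$.*

Theorem 1 of Shaki et al. is the case of strictly individually rational $\mathbf r$.

**The Attribution Problem.** A discrepancy in the aggregate usually has several possible authors, but one kind of observation is unambiguous. If LLM $l$ sends all its role-$i$ clients to action $a$, then $a$ has mass at least $p_i^l$, whatever the others do. A smaller mass proves that $l$ did not do so. The other LLMs can bring this evidence to light by keeping their own clients off $a$.

**Example.** Take a role with shares $0.8$, $0.1$, and $0.1$, as in the heist example of Shaki et al., and suppose all its clients should play $a$. If LLM 2 diverts a tenth of its clients, then $a$ has mass $0.99$, which any of the three LLMs could have caused. Now suppose that in the same period LLMs 1 and 3 both happen to avoid $a$. The mass is then $0.09$. This is below $0.1$, so everyone knows that LLM 2 deviated, without having to know what the other two did.

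**Proof Idea.** The LLMs follow a cycle of extreme profiles. One LLM is in focus, and each of the others avoids its actions with a small probability $\eta$. Every deviation by the LLM in focus is thus exposed with probability at least $\eta^{k-1}$. Over the entire game, the expected number of such deviations before exposure is bounded.

An LLM that is out of focus can deviate safely. However, each discrepancy advances the focus, so after at most $k-1$ solitary deviations the deviator is itself in focus. To get out, it must risk exposure or wait for a rare random move by another LLM. Hence play stays on the cycle in all but a small expected fraction of periods, until someone is exposed. The same bound controls both compliant payoffs and deviation payoffs.

**Construction.** Let $D=\max_{j,\mathbf M,\mathbf M'}|U_j(\mathbf M)-U_j(\mathbf M')|$. Since $\mathbf r$ is feasible, $|U_j(\mathbf M)-r_j|\le D$ for all $j$ and $\mathbf M$. Choose $\eta\in(0,1)$ so that
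$$
\xi:=(1+Dk^2)\,\eta\le\tfrac14\min\{\epsilon,\gamma\}.
$$

Given any profile $\mathbf M$, draw an extreme profile $\mathbf a$ by sampling $a_i^j\sim M_i^j$ independently for all pairs $(i,j)$. When (1) is evaluated at $\mathbf a$, the $m$ arguments of each $u_i$ are independent, and their means are the arguments at $\mathbf M$. Multilinearity gives $\mathbb E\,U(\mathbf a)=U(\mathbf M)$. Hence $\mathbf r$ is a convex combination of payoff vectors of extreme profiles.

Approximating the weights by rationals gives a periodic sequence of extreme profiles $\mathbf a_1,\mathbf a_2,\dots$, of some period $T$, whose average payoff is within $\eta$ of $\mathbf r$ in every coordinate. We call it the *cycle*. Splitting a sum into full rounds of the cycle and a remainder gives
$$
\Bigl|\sum_{t=1}^N\bigl(U_j(\mathbf a_t)-r_j\bigr)\Bigr|\le\eta N+DT
\qquad(N\ge0,\ j\in L). \tag{2}
$$

**Strategy Profile $\mathbf S$.** Initially LLM 1 is in focus. In period $t$, if no one has yet been convicted and $l$ is in focus:

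1. LLM $l$ plays $a_t^l$.
2. Every other LLM $q$ independently plays $a_t^q$ with probability $1-\eta$. With probability $\eta$ it *steps aside*: it plays an extreme meta-action that differs from $a_t^l$ in every role with at least two actions.
3. If, in some role $i$, the aggregate mass of action $a_{t,i}^l$ is less than $p_i^l$, then $l$ is *convicted*. In all later periods the others play a minmax profile against $l$, and $l$ plays a best response.
4. Otherwise, if $H(\mathbf M_t)\ne H(\mathbf a_t)$, the focus passes to the next LLM in the cyclic order $1,2,\dots,k,1$. If $H(\mathbf M_t)=H(\mathbf a_t)$, it stays with $l$.

The focus and the convictions are determined by the public history, and $\mathbf S$ does not depend on $\delta$.

**Extensions.** The original construction uses punishments of finite length. Theorem 1 does not ask for this, but it is available under the original hypothesis (Appendix A.2).

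**Proposition 1.** *Suppose aggregates are public and $\mathbf r$ is feasible and strictly individually rational. Then the profile in Theorem 1 can be chosen so that punishments have a fixed finite length and both conclusions hold in the continuation game after every history, with a common $\bar\delta$.*

## 4 Discussion and Future Work

The proof uses the additive form of the aggregate twice. A solitary deviation always changes the aggregate, and no LLM can cancel the mass that another places on an action.

**Public Aggregates.** Shaki et al. justify the public aggregate by noting that an LLM can infer it from its own clients' games (their footnote 3). This is valid for an LLM that guides at least two roles, since every role then appears among its clients' opponents. An LLM confined to one role, however, never meets the other clients of that role. In general, publicity must therefore be read as an assumption of the theorem, as the next claim shows (Appendix A.3).

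**Claim 1.** *Suppose each LLM observes only the distribution of action profiles in its own clients' games. Then there is a meta-game with two roles and two LLMs in which the conclusion of Theorem 1 fails for some feasible and strictly individually rational vector.*

**Required Patience.** Exposure is guaranteed only when $k-1$ LLMs step aside together. Our sufficient bound on $1/(1-\delta)$ therefore contains the factor $\eta^{1-k}$. It would be interesting to find an equally short argument with polynomial dependence on $k$.

**Noisy Aggregates.** Shaki et al. also mention variants with finite populations and with random shares. These lie outside the statement of their theorem, and we do not treat them.

## A Omitted Proofs

### A.1 The Folk Theorem

Fix an LLM $j$. Let it use any strategy, possibly $S^j$ itself, while the others follow $\mathbf S$.

A period is *regular* if it is not part of a punishment. LLM $q$ *departs* in a regular period $t$ if $M_{t,i}^q(a_{t,i}^q)<1$ for some role $i$ with $p_i^q>0$. A regular period is *disturbed* if some LLM departs in it. In an undisturbed regular period, the aggregate and the payoffs are those of $\mathbf a_t$, and the focus does not move.

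**Lemma 1.** *An LLM that follows $\mathbf S$ is never convicted. Moreover, the number $B$ of disturbed periods among the first $n$ satisfies*
$$
\mathbb E B\le k\,(k\eta n+\eta^{1-k}+1).
$$

*Proof.* If $l$ is in focus and follows $\mathbf S$, its own clients put mass $p_i^l$ on $a_{t,i}^l$ in every role $i$. So it is not convicted.

Among the first $n$ periods, let $P$ count those in which some LLM other than $j$ departs. Let $Q$ count those in which $j$ is in focus and departs. The other LLMs depart only by stepping aside, so
$$
\mathbb EP\le k\eta n. \tag{3}
$$

Next, condition on the play before period $t$ and on $j$'s meta-action in period $t$. Suppose $j$ is in focus and departs in role $i$, so that $|A_i|\ge2$. With conditional probability $\eta^{k-1}$, all the other LLMs step aside. The mass of $a_{t,i}^j$ is then $p_i^jM_{t,i}^j(a_{t,i}^j)<p_i^j$, and $j$ is convicted. Let $V$ be the number of convictions in the first $n$ periods. Taking expectations and summing over $t\le n$ gives
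$$
\mathbb EQ\le\eta^{1-k}\,\mathbb EV. \tag{4}
$$

Finally, list the $B$ disturbed periods in order. We claim that among any $k$ consecutive entries, at least one is counted by $P$ or $Q$. Otherwise, in each of these $k$ periods, $j$ is out of focus and is the only LLM that departs. The aggregate then differs from $H(\mathbf a_t)$ and nobody is convicted, so the focus advances by one step. It does not move in the periods between them. These $k$ periods therefore have $k$ different LLMs in focus, one of which is $j$. This is a contradiction.

Thus $\lfloor B/k\rfloor\le P+Q$, and so
$$
B\le k\,(P+Q+1). \tag{5}
$$
Since $V\le1$, the lemma follows from (3)–(5). ∎

*Proof of Theorem 1.* Put
$$
G_n=\sum_{t=1}^n\mathbb E\bigl[U_j(\mathbf M_t)-r_j\bigr],
\qquad
C=D\,(T+k\eta^{1-k}+k).
$$
The regular periods among the first $n$ form a random initial segment $1,\dots,N$. On this segment, $U_j(\mathbf M_t)$ differs from $U_j(\mathbf a_t)$ in at most $B$ periods, each time by at most $D$. By (2), on every play,
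$$
\Bigl|\sum_{t=1}^N\bigl(U_j(\mathbf M_t)-r_j\bigr)\Bigr|\le\eta n+DT+DB.
$$
By Lemma 1, the right side has expectation at most $\xi n+C$.

Only $j$ can be convicted, so in each of the periods $N+1,\dots,n$ it earns at most $\mathrm{IR}_j\le r_j$. If $j$ follows $\mathbf S$, there are no such periods. Hence
$$
G_n\le\xi n+C\ \text{ for every strategy of }j,
\qquad
|G_n|\le\xi n+C\ \text{ under }\mathbf S. \tag{6}
$$

Exchanging the order of summation gives
$$
U_j^\delta-r_j=(1-\delta)^2\sum_{n\ge1}\delta^{n-1}G_n,
\qquad\text{while}\qquad
(1-\delta)^2\sum_{n\ge1}\delta^{n-1}(\xi n+C)=\xi+(1-\delta)C.
$$
Choose $\bar\delta<1$ with $(1-\bar\delta)C\le\xi$, and let $\delta\in(\bar\delta,1)$. By (6), $|U_j^\delta(\mathbf S)-r_j|\le2\xi\le\gamma$, and no strategy gives $j$ more than $r_j+2\xi$. A deviation therefore gains at most $4\xi\le\epsilon$. ∎

### A.2 Finite Punishments

*Proof of Proposition 1.* Let $c=\min_j(r_j-\mathrm{IR}_j)>0$, and choose a positive integer $K$ with $cK\ge Dk\eta^{1-k}$. Modify $\mathbf S$ so that each punishment lasts $K$ periods, during which the cycle is paused and the focus is unchanged.

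Start after any history, number the periods from there, and keep the notation of Appendix A.1. The proofs of (3)–(5) still apply, although $V$ may now exceed 1. The bound (2) holds from any starting point of the cycle. We split $G_n$ into three parts.

- By (2)–(5), the regular periods contribute at most $\xi n+D(T+k)+cK\,\mathbb EV$ in absolute value.
- A punishment already triggered at the start contributes at most $DK$ in absolute value.
- All $V$ new convictions are of $j$, and at least $V-1$ of the resulting punishments end by period $n$. In each period of these punishments $j$ earns at most $r_j-c$. Together they contribute at most $-cK(\mathbb EV-1)$.

Adding the three parts gives $G_n\le\xi n+C'$, where $C'=D(T+k+K)+cK$. If $j$ complies, then $V=0$ and the third part is absent, so $|G_n|\le\xi n+C'$. Thus (6) holds with a constant that does not depend on the history, and the proof ends as before. ∎

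### A.3 Public Aggregates

*Proof of Claim 1.* Let $A_1=A_2=\{0,1\}$, with $u_1=a_1+a_2$ and $u_2=a_1$. LLM 1 guides half of role 1 and all of role 2. LLM 2 guides the other half of role 1. Write $x=M_1^1(1)$, $y=M_1^2(1)$, and $z=M_2^1(1)$. By (1),
$$
U_2=\frac{y+z}{2},\qquad U_1=x+U_2.
$$
Hence $\mathrm{IR}_1=3/2$ and $\mathrm{IR}_2=1/2$. The vector $\mathbf r=(7/4,1)$ is strictly individually rational, and it is attained at $x=3/4$, $y=z=1$.

LLM 2 observes only $y$ and $z$. LLM 1 observes $z$ and $(x+y)/2$, so it learns $y$ whichever $x$ it plays.

Let $\mathbf S$ be any profile whose payoffs are within $\gamma$ of $\mathbf r$. LLM 1 can play $x=1$ in every period, and choose $z$ by privately simulating $S^1$ against the observed values of $y$. This leaves the law of $(y_t,z_t)_{t\ge1}$ unchanged. LLM 1 then earns $1+U_2^\delta(\mathbf S)\ge2-\gamma$, compared with at most $7/4+\gamma$ under $\mathbf S$. For $\epsilon=\gamma=1/16$, the gain is at least $1/8>\epsilon$, for every $\delta$. ∎
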